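\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\mathop{\rm tr}\nolimits}
\newcommand{\rk}{\mathop{\rm rank}\nolimits}
\newcommand{\R}{{\bf R}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cI}{{\cal I}}
\newcommand{\cJ}{{\cal J}}

\title{A Size-Independent Number of Extra Bands Removes the Spurious
Minima of Gapped Kohn--Sham Problems with Convex Functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the local minima of the discretized Kohn--Sham energy under
orthogonality constraints. Suppose that the density functional is convex
and that the diagonal entries of its Hessian are at most $U$. Let $p$
electrons occupy $p+K$ orthonormal orbitals, fractional occupations being
allowed. If the ground state has spectral gap $\gamma$ and
$(K+1)^2\gamma>2U$, we prove that the ground state is the only locally
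minimizing density matrix. With no gap assumption, every local minimizer
has total energy within $2U$ of the ground state if $K=0$, and within
$U/(2K)$ if $K\ge1$. These bounds do not involve the number of electrons
or the dimension, and their constants are best possible. Given a chemical
potential in the middle of the gap, a similar threshold holds for a
smooth problem on a slightly larger Grassmann manifold. There, for
analytic functionals, steepest descent with small steps finds the ground
state from almost every start. We also treat the Coulomb interaction in an
arbitrary basis, under a bound on the ground state potential, and prove
weaker statements when a concave exchange term is present.
\end{abstract}

\begin{keywords}
Grassmann manifold, Stiefel manifold, orthogonality constraints,
electronic structure, spurious local minima, low-rank semidefinite
optimization
\end{keywords}

\begin{AMS}
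65K10, 90C26, 90C22, 15A18, 81V55
\end{AMS}

\section{Introduction}

An algorithm that moves along the Grassmann or Stiefel manifold is a local
method applied to a nonconvex problem. Edelman, Arias, and Smith
\cite{eas} showed how to carry out the Newton and conjugate gradient
methods on these manifolds. One of their motivating applications
\cite[\S4.6]{eas} was the Kohn--Sham problem
\begin{equation}\label{eq:ks}
 \min_{Y^TY=I_p}\ \tr Y^THY+f(\rho),
\end{equation}
where $Y$ is $n$-by-$p$ and the density $\rho$ is the diagonal of
$\Gamma=YY^T$. Their theory describes how quickly a minimum is approached.
It does not say whether that minimum is the ground state.

This question is a serious one. Optimization on the Grassmann manifold is
NP-hard in general \cite{lly}, and (\ref{eq:ks}) can have spurious (local
but not global) minima even when $n=2$ and $f$ is convex. In a large
sample one might expect a trap in every region, with errors that add up
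and a cure whose cost grows with the sample. We show that for convex $f$
neither happens. The convex case includes the reduced Hartree--Fock model,
in which $f$ is the electrostatic energy, at any coupling strength.

Two numbers govern the answer. One is the spectral gap $\gamma$ of the
ground state. The other is a bound $U$ on the {\em diagonal\/} of the
Hessian of $f$, physically the self-interaction of a unit charge on one
grid point. The norm of the electrostatic Hessian grows with the sample,
but at a fixed resolution $U$ stays bounded. By the ground state we mean a
minimizer over the convex hull of the projectors $YY^T$, so its energy
$E_*$ is a lower bound for (\ref{eq:ks}).

We consider two enlargements of (\ref{eq:ks}). In the first, $Y$ receives
$K$ extra columns, or bands, and the $p$ electrons are shared among the
$p+K$ columns. In the second, we append $2K$ noninteracting sites of
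energy $\mu$, called the reservoir, and add $K$ electrons. The second
problem is again a smooth minimization on a Grassmann manifold. The new
results are the following.

\begin{remunerate}
\item For convex $f$, the ground state is the only locally minimizing
 density matrix of the first problem as soon as
 \[ K+1>\sqrt{2U/\gamma}. \]
 Without a gap, every local minimum is within $2U$ of $E_*$ if $K=0$, and
 within $U/(2K)$ if $K\ge1$ (Theorem~\ref{th:bands}). These are errors in
 the total energy, not the energy per electron. None of the three
 constants can be improved (Proposition~\ref{pr:sharp}).

\item For convex $f$, with $\mu$ in the middle of the gap and
 $K+1>2\sqrt{U/\gamma}$, every second order critical point of the
 reservoir problem yields the ground state (Theorem~\ref{th:res}). If $f$
 is also analytic, geodesic steepest descent with small steps converges to
 it from almost every start (Corollary~\ref{co:gd}).

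\item For the Coulomb interaction in any finite basis, item~1 holds with
 $U$ replaced by a quantity that depends only on the depth of the ground
 state potential (Theorem~\ref{th:coulomb}).

\item If a concave exchange term is added, every local minimizer of the
 first problem whose own gap exceeds $2U/(K+1)^2$ occupies the lowest $p$
 levels. Uniqueness of the local minimizer persists if the exchange term
 is weak relative to the gap (Corollary~\ref{co:lda}).
\end{remunerate}

The geometry is developed in \S\ref{sec:geom}, and the main theorems and
an algorithm follow in \S\ref{sec:global}. Examples and applications are
collected in \S\ref{sec:ex}. Earlier work is easier to compare once the
theorems are stated, so we discuss it in \S\ref{sec:lit}.

\section{Geometric Foundation for the Energy Landscape}\label{sec:geom}

After defining the spaces and the energy, we write down the conditions
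satisfied at a local minimum. An inequality for the Hessian then limits
how deep the empty levels can lie. All matrices are real, $1\le p<n$, and
$K\ge0$ is an integer.

\subsection{Spaces of Density Matrices}

The convex hull of the rank $p$ orthogonal projectors, and its subset of
low rank, are
\[
 \cC=\{\Gamma=\Gamma^T:\ 0\preceq\Gamma\preceq I,\ \tr\Gamma=p\},\qquad
 \cD_K=\{\Gamma\in\cC:\ \rk\Gamma\le p+K\}.
\]
Thus $\cD_0$ is the Grassmann manifold $G_{n,p}$. Table~\ref{tab:spaces}
shows how points are stored. Local minimality on $\cD_K$ always refers to
the matrix $\Gamma$. In particular, a column of $Y$ with occupation zero
may be replaced freely, since this does not move $\Gamma$.

\begin{table}[ht]
\caption{Three search spaces. In each case $Y$ has orthonormal columns.}
\label{tab:spaces}
\begin{center}\footnotesize
\begin{tabular}{llll}\hline
Problem & Space & Size of $Y$ & Density matrix $\Gamma$\\ \hline
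Original & $G_{n,p}$ & $n$-by-$p$ & $YY^T$\\
Extra bands & $\cD_K$ & $n$-by-$(p+K)$ &
 $Y\,{\rm diag}(\nu)\,Y^T$, $0\le\nu_j\le1$, $\sum\nu_j=p$\\
Reservoir & $G_{n+2K,\,p+K}$ & $(n+2K)$-by-$(p+K)$ &
 $ZZ^T$, $Z$ the first $n$ rows of $Y$\\ \hline
\end{tabular}
\end{center}
\end{table}

\subsection{The Energy and Its Mean Field}

Let $H,A_1,\dots,A_M$ be symmetric $n$-by-$n$ matrices, and set
\[
 E(\Gamma)=\tr H\Gamma+f(\rho(\Gamma)),\qquad \rho_x(\Gamma)=\tr A_x\Gamma .
\]
With $|A|=(A^2)^{1/2}$, our standing assumptions are
\begin{equation}\label{eq:hyp}
 \sum_x|A_x|\preceq I,\qquad f\in C^2(\R^M)\hbox{ is convex},\qquad
 \frac{\partial^2f}{\partial\rho_x^2}\le U\ \hbox{ for all }x .
\end{equation}
In (\ref{eq:ks}) the $A_x$ are the coordinate projectors. Nothing is
assumed about $H$. The gradient of $E$ at $\Gamma$, called the mean field,
and its Hessian form are
\[
 F=H+\sum_x\frac{\partial f}{\partial\rho_x}A_x,\qquad
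 Q(S)=\rho(S)^Tf''(\rho(\Gamma))\,\rho(S).
\]
We allow nonsymmetric $S$, so that $Q(S+S^T)=4Q(S)$. The energy of the
reservoir problem is
\[
 \tilde E(Y)=E(ZZ^T)+\mu\,(p-\tr ZZ^T).
\]
Up to a constant, this is the original energy with $H$ replaced by
$H\oplus\mu I_{2K}$.

Fix a minimizer $\Gamma_*$ of $E$ on $\cC$, with energy $E_*$ and mean
field $F_*$. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of
$F_*$, and let $\gamma=\lambda_{p+1}-\lambda_p$. Let $P$ project onto
eigenvectors belonging to $\lambda_1,\dots,\lambda_p$. Splitting
$F_*-\mu I$ into its parts on the range and kernel of $P$ gives, for
$0\preceq\Gamma\preceq I$,
\begin{equation}\label{eq:gap}
 \tr(F_*-\mu I)(\Gamma-P)\ \ge\ (\lambda_{p+1}-\mu)\tr\Gamma(I-P)
 +(\mu-\lambda_p)\tr(I-\Gamma)P .
\end{equation}
The two traces on the right are nonnegative, and they are equal if
$\Gamma\in\cC$. Their sum is at least $\|\Gamma-P\|_F^2$, because
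$\Gamma^2\preceq\Gamma$. By first order optimality, $\Gamma_*$ minimizes
$\tr F_*\Gamma$ on $\cC$. Hence $\tr F_*\Gamma_*=\tr F_*P$, and
$\Gamma_*=P$ if $\gamma>0$. Finally, convexity gives
\begin{equation}\label{eq:convex}
 \tr F_*(\Gamma-\Gamma_*)\ \le\ E(\Gamma)-E_*\ \le\ \tr F(\Gamma-\Gamma_*).
\end{equation}

\subsection{Stable Density Matrices}

Suppose that $\Gamma$ commutes with its mean field $F$. Choose orthonormal
vectors $\phi_i$, the orbitals, with $\Gamma\phi_i=\nu_i\phi_i$ and
$F\phi_i=\epsilon_i\phi_i$. We call $\epsilon_i$ the level of the orbital.
The orbital is empty if $\nu_i=0$, occupied if $\nu_i>0$, and fractional
if $0<\nu_i<1$. Throughout, $a$ indexes empty orbitals and $j$ indexes
occupied ones.

Given numbers $\Delta_{aj}$, put
\[
 S=\sum_{a,j}\Delta_{aj}\phi_a\phi_j^T,\qquad
 \Omega=\sum_{a,j}\frac{\Delta_{aj}}{\nu_j}
 (\phi_a\phi_j^T-\phi_j\phi_a^T),\qquad
 \Gamma(t)=e^{t\Omega}\Gamma e^{-t\Omega}.
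\]
Then $\dot\Gamma(0)=S+S^T$ and $\ddot\Gamma(0)=[\Omega,S+S^T]$, and so
\begin{equation}\label{eq:second}
 \frac{d^2}{dt^2}\Big|_{t=0}E(\Gamma(t))
 =2\sum_{a,j}\frac{\epsilon_a-\epsilon_j}{\nu_j}\Delta_{aj}^2+4Q(S).
\end{equation}
The factor $1/\nu_j$ is the reason that extra bands help. A lightly
occupied orbital can be rotated with little change in the density.

\begin{definition}
A matrix $0\preceq\Gamma\preceq I$ of rank at most $p+K$ is stable at
level $\mu$ if it commutes with its mean field and

{\rm(S1)} every fractional orbital has level $\mu$;

{\rm(S2)} if $\rk\Gamma<p+K$, every empty orbital has level at least $\mu$;

{\rm(S3)} the right side of $(\ref{eq:second})$ is nonnegative for all
$\Delta$.
\end{definition}

\begin{lemma}\label{le:bands}
A local minimizer of $E$ on $\cD_K$ is stable at its highest occupied
level.
\end{lemma}

\begin{proof}
The set $\cD_K$ is invariant under orthogonal similarity. Hence
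$\tr F[\Omega,\Gamma]=0$ for all skew-symmetric $\Omega$, which means
$[F,\Gamma]=0$, and (S3) follows from (\ref{eq:second}). Moving a little
occupation from an occupied orbital to a fractional one keeps $\Gamma$ in
$\cD_K$. It cannot lower $E$ to first order, and this gives (S1). If
$\rk\Gamma<p+K$, the receiving orbital may also be empty, which gives (S2).
\end{proof}

A second order critical point is one at which the Riemannian gradient
vanishes and the Riemannian Hessian is positive semidefinite.

\begin{lemma}\label{le:res}
If $Y$ is a second order critical point of $\tilde E$ on
$G_{n+2K,\,p+K}$, then $\Gamma=ZZ^T$ is stable at level $\mu$.
\end{lemma}

\begin{proof}
Let $W$ consist of the last $2K$ rows of $Y$. The gradient vanishes exactly
when $(F-\mu I)\oplus0$ commutes with $YY^T$. In blocks, this says
$[F,\Gamma]=0$ and $(F-\mu I)ZW^T=0$. Since $ZW^TWZ^T=\Gamma-\Gamma^2$, we
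obtain (S1).

At a critical point the second derivative along any curve is given by the
Hessian. The curve $(e^{t\Omega}\oplus I)Y$ leaves $\tr\Gamma$ unchanged
and gives (S3).

If $\rk Z<p+K$, the span of $Y$ contains a unit vector supported on the
reservoir. An empty orbital $\phi_a$, padded with zeros, is orthogonal to
that span. Rotating the first vector toward the second changes $\Gamma$ to
$\Gamma+\sin^2t\,\phi_a\phi_a^T$. The second derivative of $\tilde E$ at
$t=0$ is $2(\epsilon_a-\mu)$, and (S2) follows.
\end{proof}

\subsection{A Product Inequality for the Hessian}

Condition (S3) requires the interaction $Q$ to hold up every rotation of an
occupied orbital toward a lower empty one. The next lemma limits how many
such rotations it can hold up at once. We write $\|T\|_*$ for the sum of
the singular values of a linear map $T$.

\begin{lemma}\label{le:product}
Let $\phi_a$ $(a\in\cI)$ and $\phi_j$ $(j\in\cJ)$ be unit vectors, and let
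$\alpha_a,\beta_j>0$. Suppose that for all $\Delta$
\begin{equation}\label{eq:prodhyp}
 \sum_{a,j}\alpha_a\beta_j\Delta_{aj}^2\ \le\
 2Q\Bigl(\sum_{a,j}\Delta_{aj}\phi_a\phi_j^T\Bigr).
\end{equation}
Then $\sigma=(\sum_a\alpha_a)(\sum_j\beta_j)$ is at most $2U$.
\end{lemma}

\begin{proof}
By (\ref{eq:hyp}), $f''$ is the Gram matrix of vectors $g_x$ with
$\|g_x\|^2\le U$. Thus $Q(S)=\|\sum_xg_x\tr A_xS\|^2$. Let $u$ be the
matrix with columns $\sqrt{\alpha_a}\,\phi_a$ and $v$ the matrix with
columns $\sqrt{\beta_j}\,\phi_j$, so that $\|u\|_F^2\|v\|_F^2=\sigma$. On
matrices $C$ with the Frobenius inner product, define
\[
 T(C)=\sum_xg_x\,\langle u^TA_xv,\,C\rangle ,\qquad\hbox{so that}\qquad
 \|T(C)\|^2=Q(uCv^T).
\]
Taking $\Delta_{aj}=\sqrt{\alpha_a\beta_j}\,C_{aj}$ in (\ref{eq:prodhyp})
shows that $2T^TT$ dominates the diagonal operator with entries
$(\alpha_a\beta_j)^2$. By monotonicity of eigenvalues,
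\begin{equation}\label{eq:lower}
 \sqrt2\,\|T\|_*\ge\sigma .
\end{equation}
On the other hand, $T$ is a sum of maps of rank one. Writing
$A_x=|A_x|^{1/2}\,{\rm sign}(A_x)\,|A_x|^{1/2}$, and using the
Cauchy--Schwarz inequality and (\ref{eq:hyp}), we get
\[
 \|T\|_*\le\sqrt U\sum_x\|u^TA_xv\|_F
 \le\sqrt U\sum_x\bigl\||A_x|^{1/2}u\bigr\|_F\,\bigl\||A_x|^{1/2}v\bigr\|_F
 \le\sqrt{U\sigma}.
\]
Hence $\sigma\le\sqrt{2U\sigma}$.
\end{proof}

\subsection{The Energy Available below the Fermi Level}

Let $B=(\mu I-F)_+$ be the positive part of $\mu I-F$. To first order,
$\tr B(\Gamma'-\Gamma)$ is the energy gained in the levels below $\mu$ by
passing from $\Gamma$ to $\Gamma'$.

\begin{proposition}\label{pr:key}
If $\Gamma$ is stable at level $\mu$, then for every $\Gamma'\in\cC$
\[
 \tr B(\Gamma'-\Gamma)\ \le\
 \min\Bigl\{\frac{2U}{K+1},\ \frac{2U}{(K+1)^2}\tr\Gamma(I-\Gamma')\Bigr\}.
\]
If $\rk\Gamma<p+K$, the left side is at most zero.
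\end{proposition}

\begin{proof}
Put $e_i=(\mu-\epsilon_i)_+$, $z_i=\phi_i^T\Gamma'\phi_i$, and
$y_i=1-z_i$. Then $0\le z_i\le1$ and $\sum z_i=p$. By (S1), an occupied
orbital has $e_j=0$ or $\nu_j=1$. Therefore
\[
 \tr B(\Gamma'-\Gamma)=\sum_ae_az_a-\sum_je_jy_j .
\]
If $\rk\Gamma<p+K$, the first sum vanishes by (S2) and we are done.

Otherwise, number the occupied orbitals $1,\dots,p+K$ so that $\nu_j$ and
$e_j$ are both nondecreasing. This is possible because the fractional
orbitals have $e_j=0$. With $w=\sum_az_a$ we have
\begin{equation}\label{eq:count}
 \sum_jy_j=(p+K)-(p-w)=K+w .
\end{equation}
Since $y_j\le1$, it follows that
$\sum_je_jy_j\ge e_{K+1}\sum_{j>K}y_j\ge e_{K+1}w$. Define
$d_a=(e_a-e_{K+1})_+$ and $d=\sum_ad_a$. Then
\begin{equation}\label{eq:gain}
 \tr B(\Gamma'-\Gamma)\le\sum_ad_az_a\le\min(1,w)\,d .
\end{equation}

Let $\cI=\{a:d_a>0\}$ and $\cJ=\{j:e_j\le e_{K+1}\}$. For $a\in\cI$ and
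$j\in\cJ$ we have $\epsilon_a=\mu-e_a$ and $\epsilon_j\ge\mu-e_{K+1}$, so
$\epsilon_j-\epsilon_a\ge d_a$. By (S3), Lemma~\ref{le:product} applies
with $\alpha_a=d_a$ and $\beta_j=1/\nu_j$. It gives
\begin{equation}\label{eq:dtheta}
 d\,\theta\le2U,\qquad\hbox{where }\ \theta=\sum_{j\in\cJ}1/\nu_j .
\end{equation}
The set $\cJ$ contains $1,\dots,K+1$. Thus $\theta\ge K+1$, which proves
the first bound.

For the second, let $s=\nu_1+\dots+\nu_{K+1}$. The Cauchy--Schwarz
inequality gives $\theta\ge(K+1)^2/s$, so $d\le2Us/(K+1)^2$. By
(\ref{eq:count}) and the ordering of the $\nu_j$,
\[
 \tr\Gamma(I-\Gamma')=\sum_j\nu_jy_j\ \ge\
 \nu_1+\dots+\nu_K+\min(1,w)\,\nu_{K+1}\ \ge\ \min(1,w)\,s .
\]
Now use (\ref{eq:gain}).
\end{proof}

\section{Global Optimization with Orthogonality Constraints}
\label{sec:global}

By (\ref{eq:gap}) and (\ref{eq:convex}), each electron missing from the
ground state makes at least $\gamma$ of energy available to first order. By
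Proposition~\ref{pr:key}, a stable point can withhold at most
$2U/(K+1)^2$ for each such electron. The theorems of this section compare
the two amounts.

\subsection{Minimization with Extra Bands}

\begin{theorem}\label{th:bands}
Assume $(\ref{eq:hyp})$, and let $\Gamma$ be a local minimizer of $E$ on
$\cD_K$.

{\rm(a)} Whatever the gap,
\[
 E(\Gamma)-E_*\le2U\max_{m=1,\dots,p}\frac{m}{(m+K)^2}.
\]
The right side equals $2U$ if $K=0$ and is at most $U/(2K)$ if $K\ge1$.

{\rm(b)} If $(K+1)^2\gamma>2U$, then $\Gamma=\Gamma_*$.
\end{theorem}

\begin{proof}
By Lemma~\ref{le:bands}, $\Gamma$ is stable at its highest occupied level
$\mu$. Then $(F-\mu I)_+\Gamma=0$, so for every $\Gamma'\in\cC$
\begin{equation}\label{eq:main}
 \tr F(\Gamma-\Gamma')\le\tr B(\Gamma'-\Gamma)
 \le\frac{2U}{(K+1)^2}\tr\Gamma(I-\Gamma').
\end{equation}

For (b), put $t=\tr\Gamma(I-\Gamma_*)$. Combining (\ref{eq:gap}),
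(\ref{eq:convex}), and (\ref{eq:main}) gives $\gamma t\le2Ut/(K+1)^2$.
Hence $t=0$ and $\Gamma=\Gamma_*$.

For (a), we have $E(\Gamma)-E_*\le\tr B(\Gamma_*-\Gamma)$. This is at most
zero if $\rk\Gamma<p+K$. Otherwise it is at most $2U/\theta$, by
(\ref{eq:gain}) and (\ref{eq:dtheta}). If $K=0$, use $\theta\ge1$. If
$K\ge1$, the identity $\sum_j(1-\nu_j)=K$ shows that there are $m+K$
fractional orbitals for some integer $1\le m\le p$, and that their
occupations sum to $m$. They all belong to $\cJ$, so
$\theta\ge(m+K)^2/m\ge4K$.
\end{proof}

\subsection{Minimization on the Grassmann Manifold with a Reservoir}

The set $\cD_K$ has corners. The reservoir removes them, at the price of
knowing a chemical potential $\mu$.

\begin{theorem}\label{th:res}
Assume $(\ref{eq:hyp})$ and $\lambda_p\le\mu\le\lambda_{p+1}$, and put
$\delta=\min(\mu-\lambda_p,\lambda_{p+1}-\mu)$. Then $\tilde E\ge E_*$ on
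$G_{n+2K,\,p+K}$. Let $Y$ be a second order critical point of $\tilde E$.

{\rm(a)} Whatever the gap, $\tilde E(Y)\le E_*+4U/(K+1)$.

{\rm(b)} If $(K+1)^2\delta>2U$, then $ZZ^T=\Gamma_*$, and $Y$ is a global
minimizer.
\end{theorem}

\begin{proof}
For any $Y$, with $\Gamma=ZZ^T$, inequality (\ref{eq:convex}) reads
\begin{equation}\label{eq:sandwich}
 \tr(F_*-\mu I)(\Gamma-\Gamma_*)\le\tilde E(Y)-E_*
 \le\tr(F-\mu I)(\Gamma-\Gamma_*).
\end{equation}
The left side is nonnegative by (\ref{eq:gap}). The right side equals
\[
 \tr(\mu I-F)_+(\Gamma_*-\Gamma)
 +\tr(F-\mu I)_+\bigl((I-\Gamma_*)-(I-\Gamma)\bigr).
\]
At a second order critical point, Lemma~\ref{le:res} and
Proposition~\ref{pr:key} bound the first term.

For the second term, pass to orthogonal complements. This is an isometry
onto $G_{n+2K,\,n-p+K}$. It turns $\tilde E$ into the reservoir energy for
$n-p$ electrons, chemical potential $-\mu$, and energy
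$\Gamma\mapsto E(I-\Gamma)$. That energy satisfies (\ref{eq:hyp}) with the
same $U$. The density matrix becomes $I-\Gamma$ and the mean field becomes
$-F$, so the lemma and proposition bound the second term as well.

Let $\tau=\tr\Gamma(I-\Gamma_*)+\tr(I-\Gamma)\Gamma_*$. We have shown that
the right side of (\ref{eq:sandwich}) is at most $4U/(K+1)$ and at most
$2U\tau/(K+1)^2$. The first bound is (a). In case (b), the left side of
(\ref{eq:sandwich}) is at least $\delta\tau$ by (\ref{eq:gap}). Hence
$\tau=0$ and $\Gamma=\Gamma_*$.
\end{proof}

\subsection{Steepest Descent on the Grassmann Manifold}

The Grassmann algorithms of \cite{eas} apply to $\tilde E$ without change.
We display the simplest descent method, using the geodesic formula of
\cite[\S2.5.1]{eas}. Apart from forming $FZ$, a step costs
$O((n+K)(p+K)^2)$ operations.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
{\sc Steepest Descent for the Ground State with a Reservoir}
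\begin{itemize}
\item Given $\mu$, $K$, and a step $h$, choose a random orthonormal
 $(n+2K)$-by-$(p+K)$ matrix $Y$.
\item Let $Z$ be the first $n$ rows of $Y$ and $F$ the mean field of
 $ZZ^T$. Compute
 \[ G=2(I-YY^T)\begin{pmatrix}(F-\mu I)Z\\0\end{pmatrix}. \]
\item Compute the compact singular value decomposition $-G=L\Sigma R^T$, and
 replace $Y$ by $YR\cos(h\Sigma)R^T+L\sin(h\Sigma)R^T$.
\item Repeat the last two steps.
\end{itemize}
\end{minipage}}
\end{center}

\begin{corollary}\label{co:gd}
Under the hypotheses of Theorem~{\rm\ref{th:res}(b)}, let $f$ be real
analytic. For every sufficiently small $h>0$ and almost every initial
subspace, $ZZ^T\to\Gamma_*$.
\end{corollary}

\begin{proof}
The manifold is compact. For small $h$, a step of length $h\|G\|_F$
therefore lowers $\tilde E$ by at least $h\|G\|_F^2/2$. For an analytic
function, this descent condition and the \L ojasiewicz inequality imply
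that the subspaces converge \cite{ama}, and the limit is a critical point.

For small $h$ the iteration is also a local diffeomorphism, and its
derivative at a critical point is $I-h\,{\rm Hess}\,\tilde E$. For a $C^1$
map of a manifold with everywhere invertible derivative, the points whose
orbits converge to a fixed point having an eigenvalue of modulus greater
than one form a null set \cite[Theorem~2]{lee}. So almost every limit is a
second order critical point, and Theorem~\ref{th:res}(b) applies.
\end{proof}

\section{Examples, Applications, and Earlier Work}\label{sec:ex}

\subsection{Sharpness of the Constants}

\begin{proposition}\label{pr:sharp}
Within the class $(\ref{eq:hyp})$ the following hold.

{\rm(a)} For all $p$, $K$, and $0<s<2Up/(p+K)^2$, some problem has a local
minimizer on $\cD_K$ of energy $E_*+s$. When $p=1$, this problem has gap
$\gamma=s$.

{\rm(b)} For $K\ge1$ there are reservoir problems with a spurious local
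minimizer and with $2U=(1+o(1))(K+1)^2\delta$ as $K\to\infty$.
\end{proposition}

Taking $p=1$ in (a) shows that the threshold of Theorem~\ref{th:bands}(b)
is exact for every $K$, apart from the case of equality. Taking
$p=\max(1,K)$ shows that $2U$ and $U/(2K)$ cannot be lowered.

\begin{proof}
(a) Let $r=p+K$ and $n=r+1$, with orthonormal basis
$\psi,\phi_1,\dots,\phi_r$. In this basis write
\[
 \Gamma=\begin{pmatrix}\xi&b^T\\ b&N\end{pmatrix},\qquad
 A_{j\pm}=\tfrac12\bigl(\phi_j\pm\psi/\sqrt r\bigr)
 \bigl(\phi_j\pm\psi/\sqrt r\bigr)^T .
\]
The $A_{j\pm}$ sum to $I$. Take $H=-s\psi\psi^T$ and
\[
 f=\frac U2\sum_j(\rho_{j+}-\rho_{j-})^2=\frac{2U}{r}\|b\|^2 .
\]
Then (\ref{eq:hyp}) holds and $E_*=-s$. If $p=1$, then
$\Gamma_*=\psi\psi^T$ and $F_*=H$, so $\gamma=s$.

The matrix $\Gamma_0=(p/r)(I-\psi\psi^T)$ lies in $\cD_K$ and has energy
zero. Near $\Gamma_0$ the block $N$ is invertible, and $\rk\Gamma\le r$
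forces $\xi=b^TN^{-1}b$. Hence
\[
 E(\Gamma)=b^T\bigl((2U/r)I-sN^{-1}\bigr)b .
\]
This is nonnegative near $\Gamma_0$, because $sr/p<2U/r$.

(b) First note that if two functionals satisfy (\ref{eq:hyp}) with
constants $U_1$ and $U_2$, their sum does so with
$(\sqrt{U_1}+\sqrt{U_2})^2$. To see this, multiply the matrices $A_x$ of
the $i$th functional by $\sqrt{U_i}/(\sqrt{U_1}+\sqrt{U_2})$ and rescale
its argument.

Keep the notation of (a), with $p=1$, $r=K+1$, and $\mu=0$. Set
$\kappa=r/2+\sqrt r$, $U_1=\delta r(2+\kappa)$, and
\[
 E(\Gamma)=-\delta\xi+\delta\tr N+\frac{2U_1}{r}\|b\|^2
 +\frac{\delta}{2\sqrt r}\,(\kappa\xi+\tr N-\kappa)^2 .
\]
The last term satisfies (\ref{eq:hyp}) with the single matrix
$1\oplus\kappa^{-1}I$ and $U_2=\delta\kappa^2/\sqrt r$. Thus
$U=(1+o(1))\delta r^2/2$. At $\psi\psi^T$ the mean field is
$(-\delta)\oplus\delta I$. So $\psi\psi^T$ is the ground state, and $\mu$
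is at distance $\delta$ from both edges of the gap.

Since $r\le2K$, we may pair each $\phi_j$ with its own reservoir site and
realize $\Gamma_0=\frac12(I-\psi\psi^T)$ as $ZZ^T$. The mean field at
$\Gamma_0$ is $-\delta(1+\kappa)\psi\psi^T$. Expanding the quadratic $E$
about $\Gamma_0$ gives, at nearby points of the manifold,
\[
 E(\Gamma)-E(\Gamma_0)\ge
 b^T\bigl(2\delta(2+\kappa)I-\delta(1+\kappa)N^{-1}\bigr)b\ge0 .
\]
So $\Gamma_0$ gives a local minimizer. It is not global, by (\ref{eq:gap})
and (\ref{eq:sandwich}).
\end{proof}

\subsection{Plane Wave Computations}

Consider a periodic cube of side $\ell$ and the real trigonometric basis
with wave vectors $|k|\le q$. On a sufficiently fine uniform grid of $M$
points, let $b_x$ be the vector of basis function values at $x$, multiplied
by $(\ell^3/M)^{1/2}$. The matrices $A_x=b_xb_x^T$ sum to $I$, and the
Hartree energy is exactly
\[
 f(\rho)=\frac12\sum_{x,y}\rho_x\rho_yV(x-y),\qquad
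 V(x)=\frac{4\pi}{\ell^3}\sum_{0<|k|\le2q}\frac{e^{ik\cdot x}}{|k|^2}.
\]
There are $24i^2+2\le26i^2$ integer vectors of maximum norm $i$. Hence
\[
 U=V(0)=\frac1{\pi\ell}\sum_{m\in{\bf Z}^3,\ 0<|m|\le q\ell/\pi}|m|^{-2}
 \le\frac{26\,q}{\pi^2}<3q .
\]
In this model $\lfloor\sqrt{6q/\gamma}\rfloor$ extra bands therefore
suffice, whatever the cell size, the number of electrons, and the external
potential.

\subsection{The Coulomb Interaction in an Arbitrary Basis}

The dependence on the cutoff can also be removed, because the orbitals that
enter Proposition~\ref{pr:key} have bounded kinetic energy. Identify $\R^n$,
through an $L^2$-orthonormal basis, with any $n$-dimensional subspace of
$H^1(\R^3)$. Let $\rho_\Gamma(x)=\sum_i\nu_i\phi_i(x)^2$ and
\begin{equation}\label{eq:rhf}
 E(\Gamma)=\tr H\Gamma+\tfrac12D(\rho_\Gamma,\rho_\Gamma),\qquad
 D(\rho,\rho')=\iint\frac{\rho(x)\rho'(y)}{|x-y|}\,dx\,dy .
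\end{equation}
Choose $\Lambda\ge1$ such that every unit vector $\phi$ in the subspace
satisfies
\begin{equation}\label{eq:Lambda}
 \|\nabla\phi\|^2\le4\,\phi^T(F_*-\lambda_pI)\phi+\Lambda .
\end{equation}
For example, if $F_*$ represents $-\frac12\nabla^2+V_*$ and
$V_*\ge\lambda_p-V_0$, we may take $\Lambda=\max(1,4V_0)$. Condition
(\ref{eq:Lambda}) concerns the ground state only. We take $\Lambda$ as
given, and do not prove that it stays bounded along any particular family
of molecules.

\begin{theorem}\label{th:coulomb}
There is an absolute constant $C_0$ such that, under $(\ref{eq:Lambda})$,
the conclusions of Theorem~{\rm\ref{th:bands}} hold for the energy
$(\ref{eq:rhf})$ with $U=C_0\sqrt\Lambda$.
\end{theorem}

\begin{proof}
The energy is smooth and convex, and $U$ entered the proof of
Theorem~\ref{th:bands} only through (\ref{eq:dtheta}). We must prove that
inequality for a local minimizer of rank $p+K$. At least $K+1$ of its
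occupied orbitals lie at the highest occupied level $\mu$. So $e_{K+1}=0$
and $d_a=(\mu-\epsilon_a)_+$, and all orbitals in $\cI\cup\cJ$ have level
at most $\mu$.

{\em Step $1$: the kinetic energy.} At most $p-1$ occupied orbitals lie
below $\mu$. If $\lambda_p(F)<\mu$, one of the $p$ lowest orbitals is
therefore empty. In every case $\mu\le\lambda_p(F)+d$. With
$\eta=\rho_\Gamma-\rho_{\Gamma_*}$, optimality of $\Gamma_*$ and
(\ref{eq:gain}) give
\[
 D(\eta,\eta)=\tr(F-F_*)(\Gamma-\Gamma_*)\le\tr F(\Gamma-\Gamma_*)\le d .
\]
For a unit vector $\phi$, Hardy's inequality gives
$D(\phi^2,\phi^2)\le2\|\nabla\phi\|$. Hence
\[
 |\phi^T(F-F_*)\phi|=|D(\eta,\phi^2)|\le(2d\|\nabla\phi\|)^{1/2}
 \le d+\tfrac12+\tfrac18\|\nabla\phi\|^2 .
\]
Put $H_*=F_*-\lambda_pI$ and $c=d+\frac12+\frac18\Lambda$. By
(\ref{eq:Lambda}),
\[
 \tfrac12H_*-cI\ \preceq\ F-\lambda_pI\ \preceq\ \tfrac32H_*+cI .
\]
The upper bound gives $\lambda_p(F)\le\lambda_p+c$, so
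$\mu\le\lambda_p+c+d$. The lower bound then gives $\phi^TH_*\phi\le4c+2d$
for every orbital of level at most $\mu$. Using (\ref{eq:Lambda}) again,
these orbitals satisfy
\begin{equation}\label{eq:q}
 \|\nabla\phi\|^2\le q^2,\qquad\hbox{where }\ q^2=24d+3\Lambda+8 .
\end{equation}

{\em Step $2$: the product inequality.} Define the vector-valued functions
$u=(\sqrt{d_a}\,\phi_a)_{a\in\cI}$ and $v=(\phi_j/\sqrt{\nu_j})_{j\in\cJ}$.
Then $\|u\|^2\|v\|^2=d\theta$, $\|\nabla u\|\le q\|u\|$, and
$\|\nabla v\|\le q\|v\|$. Let
\[
 T(C)(k)=\int g_x(k)\,u(x)^TCv(x)\,dx,\qquad
 g_x(k)=\frac{e^{-ik\cdot x}}{\sqrt2\,\pi|k|}.
\]
We regard $T$ as a map into $L^2(\R^3)$ with its real inner product. Then
$\|T(C)\|^2=D(u^TCv,u^TCv)$, so (S3) gives $\sqrt2\,\|T\|_*\ge d\theta$
exactly as in (\ref{eq:lower}).

On a shell $R<|k|\le R'$ the squared norm of $g_x$ is $2(R'-R)/\pi$. The
part of $T$ with $|k|\le16q$ is an integral of maps of rank one, so its
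norm $\|\cdot\|_*$ is at most $(32q/\pi)^{1/2}\|u\|\|v\|$. For the shell
$R<|k|\le2R$, split $u=u_<+u_>$ and $v=v_<+v_>$ at frequency $R/2$. The
product $u_<^TCv_<$ has no frequencies in the shell, and
\[
 \int\|uv^T-u_<v_<^T\|_F\,dx\le\|u_>\|\|v\|+\|u\|\|v_>\|
 \le\frac{4q}{R}\|u\|\|v\| .
\]
This shell contributes at most $(2R/\pi)^{1/2}(4q/R)\|u\|\|v\|$. Summing
over $R=16q\cdot2^i$, $i\ge0$, we find
\[
 \|T\|_*\le(6+\sqrt2)(2q/\pi)^{1/2}\|u\|\|v\|\le6\sqrt{q\,d\theta}.
\]
Therefore $d\theta\le72q$.

{\em Step $3$: closing the estimate.} Since $\theta\ge1$, we have
$d\le72q$. Then (\ref{eq:q}) gives $q^2\le1728q+11\Lambda$, so
$q\le1732\sqrt\Lambda$. This proves (\ref{eq:dtheta}) with
$C_0=36\cdot1732$, a value that we have not tried to optimize.
\end{proof}

\subsection{The Local Density Approximation}

Exchange makes the functional nonconvex. In this subsection let
$A_x\succeq0$ and $f=f_1+f_2$. Here $f_1$ and the $A_x$ satisfy
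(\ref{eq:hyp}), while $f_2$ is concave and continuously differentiable on
the nonnegative orthant. The standard example is Dirac exchange,
$f_2=-\frac34c\sum_x\rho_x^{4/3}$.

\begin{corollary}\label{co:lda}
In this setting the following hold.

{\rm(a)} The minimum of $E$ on $\cD_K$ exceeds its minimum on $\cC$ by at
most $2U$ if $K=0$, and by at most $U/(2K)$ if $K\ge1$.

{\rm(b)} Let $\Gamma$ be a local minimizer on $\cD_K$ whose mean field has
$\lambda_{p+1}(F)-\lambda_p(F)>2U/(K+1)^2$. Then $\Gamma$ projects onto the
lowest $p$ eigenvectors of $F$.

{\rm(c)} Let $\Gamma_*$ project onto the lowest $p$ eigenvectors of its own
mean field, with gap $\gamma$ and density $\rho_*$. Suppose that, for some
$\alpha\ge0$ and all $\rho\in\rho(\cC)$,
\[
 \bigl(\nabla f_2(\rho)-\nabla f_2(\rho_*)\bigr)^T(\rho-\rho_*)
 \ge-\alpha\|\sqrt\rho-\sqrt{\rho_*}\|^2 .
\]
If $(K+1)^2(\gamma-2\alpha)>2U$, then $\Gamma_*$ is the only local
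minimizer on $\cD_K$.
\end{corollary}

\begin{proof}
Replacing $f_2$ by its tangent plane at a point produces an energy
$\bar E\ge E$ that satisfies (\ref{eq:hyp}) and has the same value and mean
field at that point. For (a), do this at a minimizer on $\cC$, and apply
Theorem~\ref{th:bands}(a) to a minimizer of $\bar E$ on $\cD_K$.

If we do it at a local minimizer $\Gamma$ of $E$ on $\cD_K$, then $\Gamma$
is a local minimizer of $\bar E$. So (\ref{eq:main}) remains true. For (b),
take $\Gamma'$ to be the projector onto the lowest $p$ eigenvectors of $F$,
and use (\ref{eq:gap}) with $F$ in place of $F_*$.

For (c), put $t=\tr\Gamma(I-\Gamma_*)$. Since
$\sqrt{\rho_x}=\|A_x^{1/2}\Gamma^{1/2}\|_F$ and
$\Gamma^{1/2}\succeq\Gamma$,
\[
 \|\sqrt\rho-\sqrt{\rho_*}\|^2\le\|\Gamma^{1/2}-\Gamma_*\|_F^2\le2t .
\]
Together with (\ref{eq:gap}) and the convexity of $f_1$, this gives
$\tr F(\Gamma-\Gamma_*)\ge(\gamma-2\alpha)t$. Now (\ref{eq:main}) forces
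$t=0$. A minimizer exists by compactness.
\end{proof}

On the grid of (\ref{eq:ks}) we have $0\le\rho_x\le1$, and Dirac exchange
satisfies the hypothesis of (c) with $\alpha=4c/3$. By homogeneity this
reduces to $3(1+z)(1+z^3)\le4(1+z+z^2)$ for $0\le z\le1$, which is clear on
expanding. Part (c) allows a Hartree term of any strength, but it does
require weak exchange. We make no claim of global optimality for strong
exchange.

\subsection{Low-Rank Optimization and Electronic Structure}\label{sec:lit}

For $p=1$, minimization on $\cD_K$ is a Burer--Monteiro problem of rank
$K+1$. The principle that a rank-deficient local minimizer is global, which
appears here as (S2), comes from \cite{bm,jbas}. General guarantees for
generic or randomly perturbed costs require a rank of order $\sqrt M$, where
$M$ is the number of constraints or measurements \cite{bbjn,bvb}. This
order cannot be lowered in general, even if the solution has rank one
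\cite{ww}. In electronic structure $M$ is the number of grid points and
grows with the sample. The threshold of Theorem~\ref{th:bands} has the same
form, with $U/\gamma$ in place of $M$.

Thresholds free of the dimension are known under other hypotheses. Zhang
\cite{zhang} assumes strong convexity in $\Gamma$, which a functional of
the diagonal does not have, and needs a rank that is a multiple of the rank
of the solution. The closest result in spirit is that of Rakoto Endor and
Waldspurger \cite{rw}. For MaxCut-type programs with a solution of rank
one, they show that a rank above the condition number of the dual
certificate suffices. Our threshold also comes from the gap of a
certificate, namely $F_*$. It holds for every $p$, is additive in $p$,
scales as $\gamma^{-1/2}$, and does not involve $\|F_*\|$. The idea of
bounding the error of all local minima through the second order condition
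appears in \cite{mmmo}, where the error for MaxCut-type programs is
proportional to the dimension divided by the rank.

Neither of our enlargements is new as a computational idea. Extra bands
with variable occupations are the basis of ensemble density functional
theory \cite{mvp}. Kim, Mauri, and Galli \cite{kmg} used extra orbitals and
a chemical potential, and found numerically that this avoids the multiple
minima caused by localization constraints. One can also work on all of
$\cC$ \cite{cances}, giving up the bound on the rank. Analyses of the
constrained problem have established local convergence \cite{ckl}, or global
convergence of the self-consistent field iteration when the gap is large
compared with the strength of the whole nonlinearity \cite{lwwy}.

Testing a minimizer against the exchange of one occupied and one empty
orbital is classical in Hartree--Fock theory \cite{blss}. For ground states
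with prescribed occupations, \cite[Theorem~4.9]{occ} bounds the displacement
of a level by its occupation times a transition energy. This corresponds to
(S3) with a single nonzero $\Delta_{aj}$. Lemma~\ref{le:product} uses all
of these rotations together, and that produces the square root threshold.

\section{Conclusions}

For a convex density functional, the harm done by orthogonality
constraints does not grow with the system. A local minimum on the Grassmann
manifold misses the ground state energy by at most $2U$. Allowing $K$ extra
bands reduces this to $U/(2K)$, and for an insulator it reduces the error to
zero once $K+1>\sqrt{2U/\gamma}$. With a reservoir at a known chemical
potential, a comparable guarantee holds for the smooth problems to which
the geometric algorithms of \cite{eas} apply.

We have not bounded the number of iterations, and for nonconvex functionals
we have proved global optimality only when exchange is weak. Both
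questions remain open.

\end{document}
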